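\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Def}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{conj}[theorem]{Conjecture}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kd}{\dot\kappa}
\newcommand{\kb}{\bar\kappa}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\fr}{\operatorname{frac}}

\title{The fractionality of conformal circuit decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every vector of a linear space is a sum of support-minimal vectors of the space that agree with it in sign. Ekbatani, Natura, and V\'egh conjectured that for an integer vector, the summands can be chosen $1/\kd$-integral, where $\kd$ is the lcm-circuit imbalance of the space. We disprove this conjecture. In an explicit family of subspaces of $\R^{21}$, the common denominator has to be $\Omega(\kd^{29/28})$, however many summands are used.

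We also show that the conjectured denominator is correct up to a polynomial factor. In a space of dimension $d$, a common denominator of at most $2d^2\kd^3$ always suffices, whereas the standard greedy decomposition only guarantees $\kd^{d-1}$. The denominator $\kd$ itself suffices if negative coefficients are allowed, or if the nonzero entries of the vector exceed a polynomial threshold. Finally, there is always a decomposition with at most $d$ summands and common denominator $\kd^{\lceil\log_2 d\rceil}$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $W\subseteq\R^n$ be a linear space spanned by rational vectors. The \emph{elementary vectors} of $W$ are its nonzero vectors of inclusion-wise minimal support, and their supports are the \emph{circuits} of $W$. A vector $g$ \emph{conforms to} $z$ if each nonzero entry of $g$ has the same sign as the corresponding entry of $z$. A \emph{conformal circuit decomposition} of $z\in W$ expresses $z$ as a finite sum of elementary vectors that conform to $z$. We put no limit on the number of terms unless one is stated.

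Such decompositions always exist \cite{Fulkerson,Rockafellar}. They are a basic tool behind proximity theorems in linear programming and bounds on circuit diameters; see e.g.\ \cite{DKNV,ENV,Natura}. The model case is the decomposition of a circulation into flows on directed cycles. In that case, and for the kernel of any totally unimodular matrix, an integer vector can be decomposed into integer terms. This paper asks how much of this integrality survives in an arbitrary rational space.

\paragraph{Circuit imbalances and fractionality}
An integer vector is \emph{primitive} if its entries have greatest common divisor $1$. A vector $x$ is \emph{$1/k$-integral} if $kx$ is an integer vector.

\begin{Def}\label{def:main}
Consider the absolute values of all nonzero entries of all primitive elementary vectors of $W$.
\begin{itemize}
\item Their maximum is the \emph{max-circuit imbalance} $\kb_W$.
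\item Their least common multiple is the \emph{lcm-circuit imbalance} $\kd_W$.
\end{itemize}
For $z\in W\cap\Z^n$, the \emph{fractionality} $\varphi_W(z)$ is the smallest positive integer $D$ such that $z$ has a conformal circuit decomposition into $1/D$-integral terms.
\end{Def}

Clearly, $\kb_W\le\kd_W$. The measure $\kd_W$ was introduced by Ekbatani, Natura, and V\'egh \cite{ENV}, building on the work of Lee \cite{Lee89,Lee90}. Extending the Hoffman--Kruskal theorem, they showed that $\kd_W$ is the least common denominator of the vertices of all polyhedra $(W+b)\cap\R^n_+$ with $b\in\Z^n$. They conjectured that the same number governs decompositions.

\begin{conj}[{\cite[Section 10]{ENV}}]\label{conj:ENV}
Each integer vector of a rational space $W\subseteq\R^n$ has a conformal circuit decomposition into at most $n$ terms, all of which are $1/\kd_W$-integral.
\end{conj}

\paragraph{Earlier results}
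The conjecture is proved in \cite{ENV} for spaces that become the kernel of a totally unimodular matrix after rescaling the coordinates. By a theorem of Lee \cite{Lee89,Lee90}, this covers the case when $\kd_W$ is a power of an odd prime. When $\kd_W$ is a power of $2$, it is verified in \cite{ENV} for vectors that have a greedy decomposition with at most three terms. For flows in signed graphs, where $\kd_W\le2$, Chen, Wang, and Zaslavsky \cite{CWZ} had earlier constructed half-integral conformal decompositions.

For general spaces, the best earlier bound known to us comes from the greedy procedure, which repeatedly subtracts the largest possible multiple of a conforming elementary vector. Each step multiplies the denominator by at most $\kd_W$, and so $\varphi_W(z)\le\kd_W^{\dim(W)-1}$. Integer Carath\'eodory theorems such as \cite{AHHKO,CFS} address a different question: they allow arbitrary Hilbert basis elements as terms, and these need not be elementary.

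\paragraph{Overview and contributions}
Section~\ref{sec:prelim} collects the few facts on elementary vectors that we need. In Section~\ref{sec:counter} we disprove Conjecture~\ref{conj:ENV}. It cannot be repaired by allowing more terms, nor by replacing $\kd_W$ with $\kd_W$ times any function of $n$.

\begin{theorem}\label{thm:counter}
For every positive multiple $t$ of $\lcm(1,2,\ldots,25)=26\,771\,144\,400$, there is an explicit rational space $W\subseteq\R^{21}$ and a vector $z\in W\cap\Z^{21}$ such that $t\le\kd_W\le t^{28}$ and
\[
\varphi_W(z)\ \ge\ 10^{-6}\,t\,\kd_W\ \ge\ 10^{-6}\,\kd_W^{\,29/28}.
\]
In particular, $\varphi_W(z)>\kd_W$.
\end{theorem}

The rest of the paper proves positive results for all rational spaces. For $z\in W$, let $d(z)$ be the dimension of the space $\{x\in W:\supp(x)\subseteq\supp(z)\}$; thus $d(z)\le\dim(W)\le n$. Section~\ref{sec:signed} shows that the conjecture becomes true if the conforming elementary vectors may also be subtracted.

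\begin{theorem}\label{thm:signed}
Let $z\in W\setminus\{0\}$. There are $d(z)$ linearly independent primitive elementary vectors conforming to $z$ with the following property. For every $x\in W\cap\Z^n$ with $\supp(x)\subseteq\supp(z)$, the vector $\kd_Wx$ is an integer linear combination of them.
\end{theorem}

The point is that the factor $\kd_W$ is paid only once, rather than once per dimension. In Section~\ref{sec:poly} we remove the negative coefficients at polynomial cost. This is our main positive result.

\begin{theorem}\label{thm:poly}
Let $z\in W\cap\Z^n$ be nonzero, and let $d=d(z)$.
\begin{enumerate}[(i)]
\item\label{i:deep} If $|z_i|\ge2d^2\kb_W^2$ for all $i\in\supp(z)$, then $z$ has a conformal circuit decomposition into $1/\kd_W$-integral terms.
\item\label{i:all} For every integer $N\ge2d^2\kb_W^2$, the vector $z$ has a conformal circuit decomposition into $1/(N\kd_W)$-integral terms. Hence
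\[
\varphi_W(z)\ \le\ 2d^2\,\kb_W^2\,\kd_W\ \le\ 2d^2\,\kd_W^{\,3}.
\]
\end{enumerate}
In both cases, at most $d(d+3)/2$ terms are needed.
\end{theorem}

Thus the fractionality is polynomially bounded. By Theorem~\ref{thm:counter}, both the threshold in part~\ref{i:deep} and the factor $N$ in part~\ref{i:all} must grow as a positive power of $\kb_W$, already for $n=21$. Section~\ref{sec:short} keeps the restriction on the number of terms, and lowers the exponent of the greedy bound from linear to logarithmic.

\begin{theorem}\label{thm:short}
Let $z\in W\cap\Z^n$ be nonzero, and let $d=d(z)$. Then $z$ has a conformal circuit decomposition into at most $d$ terms, all of which are $1/\kd_W^{\lceil\log_2d\rceil}$-integral.
\end{theorem}

Section~\ref{sec:open} lists what remains open and proposes a revised conjecture.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and $\one$ for the all-ones vector. Inequalities between vectors are meant entrywise. For a prime $p$, let $\nu_p$ be the $p$-adic valuation on the rationals; a number $q$ is \emph{$p$-integral} if $\nu_p(q)\ge0$. For $S\subseteq[n]$, let
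\[
W[S]=\{x\in W:\ \supp(x)\subseteq S\},
\]
so that $d(z)=\dim W[\supp(z)]$. A vector $g\in W$ is elementary exactly when $d(g)=1$. In that case, a positive multiple of $g$ is primitive.

\paragraph{Decompositions over the reals}
The vectors of $W$ that conform to $z$ form a pointed cone of dimension $d(z)$, and its extreme rays are spanned by elementary vectors. Carath\'eodory's theorem then gives the following standard statement.

\begin{lemma}[\cite{Fulkerson,Rockafellar}]\label{lem:real}
Every $z\in W$ has a conformal circuit decomposition into at most $d(z)$ terms.
\end{lemma}

\paragraph{Grid points}
The first lemma describes $\kd_W$ without reference to a normalization.

\begin{lemma}\label{lem:ratio}
A positive integer $k$ is a multiple of $\kd_W$ if and only if $kg_i/g_j\in\Z$ for every elementary vector $g$ and all $i,j\in\supp(g)$.
\end{lemma}
\begin{proof}
We may take $g$ primitive. Then $(k/g_j)g$ is an integer vector exactly when $g_j$ divides $k$.
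\end{proof}

For $x\in\R^n$, let $\fr(x)=\{i\in[n]:x_i\notin\Z\}$. We call $x\in W$ a \emph{grid point} of $W$ if $W[\fr(x)]=\{0\}$, that is, if $x$ is determined within $W$ by its integer entries. Every integer vector of $W$ is a grid point. The next lemma is a reformulation of \cite[Proposition 3.1]{ENV}.

\begin{lemma}\label{lem:grid}
Every grid point of $W$ is $1/\kd_W$-integral.
\end{lemma}
\begin{proof}
Let $x$ be a grid point, and extend $\fr(x)$ to a maximal set $B$ with $W[B]=\{0\}$. For each $j\notin B$, there is an elementary vector $h^j\in W[B\cup\{j\}]$ with $h^j_j=1$. It is $1/\kd_W$-integral by Lemma~\ref{lem:ratio}. The vector $x-\sum_{j\notin B}x_jh^j$ lies in $W[B]$, so it is zero. The claim follows since $x_j\in\Z$ for $j\notin B$.
\end{proof}

\paragraph{Reduction to positive vectors}
Given $z\in W\setminus\{0\}$, we may replace $W$ by $W[\supp(z)]$, delete the coordinates outside $\supp(z)$, and negate the coordinates where $z$ is negative. This does not affect the conformal circuit decompositions of $z$. The value $\kb_W$ does not increase, and $\kd_W$ is replaced by one of its divisors. In the proofs of Theorems~\ref{thm:signed}, \ref{thm:poly}, and \ref{thm:short} we may therefore assume that all entries of $z$ are positive and that $d(z)=\dim(W)$. Conforming to $z$ then means being nonnegative.

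\section{A counterexample}\label{sec:counter}

We start from the space of affine functions on the vertices of a hexagon. To each decomposition of the constant function $\one$ we assign a number $\Psi$, and show that it is positive but very small (Section~\ref{sec:hexagon}). On the other hand, $\Psi$ has a bounded denominator if the terms satisfy a separate divisibility condition in each coordinate (Section~\ref{sec:integrality}). These conditions are stronger than $1/\kd$-integrality, but they can be enforced by adding coordinates (Section~\ref{sec:space}). Throughout this section, $t$ is a positive multiple of $\lcm(1,\ldots,25)$.

\subsection{A family of hexagons}\label{sec:hexagon}

Consider the points
\[
P_1=(0,0),\ \ P_2=(t-4,2),\ \ P_3=(t-4,3),\ \ P_4=(2,t+4),\ \ P_5=(1,t+4),\ \ P_6=(-1,1),
\]
and let $[ijk]=\det(P_j-P_i,\,P_k-P_i)$. A \emph{triple} is a three-element subset of $[6]$, and we call $|[ijk]|$ the \emph{area} of the triple $\{i,j,k\}$. Direct computation gives
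\begin{equation}\label{eq:areas}
\begin{aligned}
{[123]}&=t-4, & [124]&=t^2-20, & [125]&=t^2-18, & [126]&=t-2,\\
{[134]}&=t^2-22, & [135]&=t^2-19, & [136]&=t-1, & [145]&=t+4,\\
{[146]}&=t+6, & [156]&=t+5, & [234]&=t-6, & [235]&=t-5,\\
{[236]}&=t-3, & [245]&=t+2, & [246]&=t^2-12, & [256]&=t^2-11,\\
{[345]}&=t+1, & [346]&=t^2-15, & [356]&=t^2-13, & [456]&=t+3.
\end{aligned}
\end{equation}
All twenty numbers are positive, so $P_1,\ldots,P_6$ are the vertices of a convex hexagon, in this order. Define the three-dimensional space
\[
U=\{(a(P_1),\ldots,a(P_6)):\ a\colon\R^2\to\R\text{ is affine}\}\subseteq\R^6 .
\]
No three of the points are collinear. Hence the elementary vectors of $U$ are the nonzero multiples of the vectors $([abj])_{j\in[6]}$ for distinct $a,b\in[6]$. Such a vector has entries of both signs unless $P_aP_b$ is an edge of the hexagon. The nonnegative elementary vectors are therefore the positive multiples of the six vectors $f^r=([r\;\,r{+}1\;\,j])_{j\in[6]}$, with indices modulo $6$. They are listed below, together with two linear forms and a weight $\psi_r$.
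\begin{equation}\label{eq:table}
\begin{array}{c|cccccc|cc|c}
 & x_1&x_2&x_3&x_4&x_5&x_6& x_2-x_3 & x_1-x_6 & \psi_r\\ \hline
f^1&0&0&t-4&t^2-20&t^2-18&t-2& 4-t & 2-t & 0\\
f^2&t-4&0&0&t-6&t-5&t-3& 0 & -1 & 0\\
f^3&t^2-22&t-6&0&0&t+1&t^2-15& t-6 & -7 & t-6\\
f^4&t+4&t+2&t+1&0&0&t+3& 1 & 1 & 1\\
f^5&t+5&t^2-11&t^2-13&t+3&0&0& 2 & t+5 & t+5\\
f^6&0&t-2&t-1&t+6&t+5&0& -1 & 0 & 0
\end{array}
\end{equation}
The weights have a geometric origin. The hexagon is the Minkowski sum of a large triangle and the small triangle with vertices $(0,0)$, $(0,1)$, $(-1,1)$. The weight $\psi_r$ is the support function of the small triangle, evaluated at the negative gradient of $f^r$. The proofs below use only \eqref{eq:areas} and \eqref{eq:table}.

For $\lambda\in\R^6$, we set
\[
\Psi(\lambda)=\sum_{r=1}^6\psi_r\lambda_r=(t-6)\lambda_3+\lambda_4+(t+5)\lambda_5 .
\]

\begin{lemma}\label{lem:small}
If $\lambda\ge0$ and $\sum_r\lambda_rf^r=\one$, then $0<\Psi(\lambda)\le2/(t-4)$.
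\end{lemma}
\begin{proof}
Suppose that $\Psi(\lambda)=0$, so that $\lambda_3=\lambda_4=\lambda_5=0$. The linear form $(x_2-x_3)+(x_1-x_6)$ vanishes on $\one$ and is negative on $f^1$, $f^2$, and $f^6$. This forces $\lambda=0$, a contradiction.

For the upper bound, note that $(t-4)\psi_r\le f^r_1+f^r_2$ for every $r$. For $r=3,4,5$ these inequalities read
\[
t^2-10t+24\le t^2+t-28,\qquad t-4\le2t+6,\qquad t^2+t-20\le t^2+t-6,
\]
and the other three are trivial. Multiplying by $\lambda_r$ and summing gives $(t-4)\Psi(\lambda)\le2$.
\end{proof}

\subsection{An integrality obstruction}\label{sec:integrality}

The areas in \eqref{eq:areas} are nearly pairwise coprime.

\begin{lemma}\label{lem:gcd}
The greatest common divisor of the areas of any two distinct triples divides $660$.
\end{lemma}
\begin{proof}
The areas are $t+c$ for $c\in\{\pm1,\ldots,\pm6\}$ and $t^2-k$ for $k\in\{11,12,13,15,18,19,20,22\}$, each occurring once. Let $q$ be the greatest common divisor of two of them. According to their types, $q$ divides a number of the form $c-c'$, $k-k'$, or $c^2-k$. This number is nonzero, since no $k$ is a square, and its absolute value is at most $25$. Hence $q\le25$, and so $q$ divides $t$. Consequently, $q$ divides the constant terms of both areas.

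If one of the two areas is linear in $t$, then $q\le6$. Otherwise $q$ divides two distinct values of $k$, which implies $q\le11$ and $q\notin\{7,8,9\}$. In either case, $q$ divides $660=2^2\cdot3\cdot5\cdot11$.
\end{proof}

Let $\Delta$ be the least common multiple of all twenty areas. For $i\in[6]$, let $\Delta_i$ be the least common multiple of the areas of the ten triples that do not contain $i$.

\begin{lemma}\label{lem:integer}
Let $N$ be a positive integer. Assume that $\sum_r\lambda_rf^r=\one$, and that
\begin{equation}\label{eq:local}
N\Delta_i\,\lambda_rf^r_i\in\Z\qquad\text{for all }r,i\in[6].
\end{equation}
Then $660^2N\,\Psi(\lambda)$ is an integer.
\end{lemma}
\begin{proof}
Let $\mu=660^2N\lambda$; this is a rational vector by \eqref{eq:local}. We show that $\Psi(\mu)$ is $p$-integral for every prime $p$.

Let $\beta=\nu_p(660)$, and let $T$ be a triple whose area has the largest $p$-adic valuation. By Lemma~\ref{lem:gcd}, the area of every other triple has valuation at most $\beta$. In particular, $\nu_p(\Delta_i)\le\beta$ for all $i\in T$. Let
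\[
R=\{r\in[6]:\ \{r,r+1\}\subseteq T\}.
\]
Consider any $r\notin R$, and pick $i\in T\setminus\{r,r+1\}$. Then $f^r_i$ is the area of the triple $\{r,r+1,i\}\ne T$, so $\nu_p(\Delta_if^r_i)\le2\beta$. It follows from \eqref{eq:local} that $\mu_r$ is $p$-integral.

A triple contains at most two edges of the hexagon, and if it contains two, they are consecutive. Thus $R$ is a subset of one of the sets
\[
\{6,1,2\},\qquad\{2,3,4\},\qquad\{4,5,6\}.
\]
Let $\ell(x)$ be the linear form $0$, $x_2-x_3$, or $x_1-x_6$, respectively. By \eqref{eq:table}, we have $\psi_r=\ell(f^r)$ for all $r\in R$. Moreover, $\sum_r\mu_r\ell(f^r)=660^2N\,\ell(\one)=0$. Therefore
\[
\Psi(\mu)=\sum_{r=1}^6\mu_r\bigl(\psi_r-\ell(f^r)\bigr)=\sum_{r\notin R}\mu_r\bigl(\psi_r-\ell(f^r)\bigr),
\]
and the right-hand side is $p$-integral.
\end{proof}

\subsection{Enforcing the divisibility conditions}\label{sec:space}

Let $m_i=\Delta/\Delta_i$ for $i\in[6]$; these are positive integers. We define $W\subseteq\R^{21}$ as the set of all $(x,u,v,y)\in\R^6\times\R^6\times\R^6\times\R^3$ such that
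\begin{equation}\label{eq:W}
x\in U,\qquad x_i+v_i=m_iu_i\quad(i\in[6]),\qquad y_1+y_2=\Delta y_3 .
\end{equation}
Let $z\in W$ be the nonnegative integer vector given by
\begin{equation}\label{eq:z}
x=u=\one,\qquad v_i=m_i-1\quad(i\in[6]),\qquad y=(1,\Delta-1,1).
\end{equation}
The variables $u_i$ will enforce \eqref{eq:local}, and the variables $v_i$ allow $z$ to be integral. The variables $y$ serve only to make the denominator a multiple of $\Delta$.

\begin{lemma}\label{lem:circuits}
Up to scaling, every elementary vector of $W$ has one of the following forms.
\begin{enumerate}[(a)]
\item\label{t:a} $x=u=v=0$, and $y$ is $(\Delta,0,1)$, $(0,\Delta,1)$, or $(1,-1,0)$.
\item\label{t:b} $(u_i,v_i)=(1,m_i)$ for one $i\in[6]$, and all other entries are zero.
\item\label{t:c} $y=0$, the vector $x$ is elementary in $U$, and $(u_i,v_i)\in\{(x_i/m_i,0),(0,-x_i)\}$ for each $i\in[6]$.
\end{enumerate}
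Moreover, $\kd_W=\Delta$.
\end{lemma}
\begin{proof}
The space $W$ is the direct sum of its $(x,u,v)$-part and its $y$-part, and the elementary vectors of the latter are those in \ref{t:a}. Consider an elementary vector with $y=0$. If $u_iv_i\ne0$ for some $i$, then its support contains that of the vector in \ref{t:b}, so it is a multiple of this vector. Otherwise each pair $(u_i,v_i)$ is obtained from $x_i$ by one of the two rules in \ref{t:c}, and hence $x\ne0$. If some nonzero $x'\in U$ had $\supp(x')\subsetneq\supp(x)$, then the same rules applied to $x'$ would give a nonzero vector of $W$ with smaller support. Thus $x$ is elementary in $U$.

The vectors in \ref{t:a} show that $\Delta$ divides $\kd_W$. For the converse, by Lemma~\ref{lem:ratio} we need to check that the ratio of any two nonzero entries of an elementary vector is $1/\Delta$-integral. This is clear for \ref{t:a} and \ref{t:b}. In case \ref{t:c}, we may assume $x=([abj])_{j\in[6]}$. Every nonzero entry equals $\pm x_i$ or $x_i/m_i$ for some $i\notin\{a,b\}$. So each ratio is an integer multiple of $x_i/(m_ix_j)$ for some $i,j\notin\{a,b\}$, and
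\[
\Delta\cdot\frac{x_i}{m_ix_j}=\frac{\Delta_i\,x_i}{x_j}.
\]
This is an integer if $i=j$. If $i\ne j$, then $|x_j|$ is the area of the triple $\{a,b,j\}$, which does not contain $i$. Hence $x_j$ divides $\Delta_i$, and we again get an integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
We use $W$ and $z$ from \eqref{eq:W} and \eqref{eq:z}. The twelve linear areas have product $\prod_{c=1}^6(t^2-c^2)\le t^{12}$, and the eight quadratic areas have product at most $t^{16}$. Hence $t\le\kd_W=\Delta\le t^{28}$.

Take a conformal circuit decomposition of $z$ into $1/D$-integral terms. All terms are nonnegative. By merging proportional terms, which preserves $1/D$-integrality, we may assume that no two terms are proportional. The only term with $y_1\ne0$ then has $y=(1,0,1/\Delta)$. Consequently, $D=N\Delta$ for a positive integer $N$.

Every term with $x\ne0$ is of type \ref{t:c}. As it is nonnegative, it satisfies
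\[
x=\lambda_rf^r,\qquad v=0,\qquad u_i=\lambda_rf^r_i/m_i\quad(i\in[6])
\]
for some $r\in[6]$ and $\lambda_r>0$. There is at most one such term for each $r$; set $\lambda_r=0$ if there is none. Then $\lambda\ge0$ and $\sum_r\lambda_rf^r=\one$. Further, $Du_i=N\Delta_i\lambda_rf^r_i$ is an integer for each of these terms, so \eqref{eq:local} holds.

By Lemmas~\ref{lem:small} and \ref{lem:integer}, $660^2N\,\Psi(\lambda)$ is a positive integer, and $\Psi(\lambda)\le2/(t-4)$. Therefore
\[
N\ \ge\ \frac{t-4}{2\cdot660^2}\ \ge\ 10^{-6}\,t .
\]
We conclude that $D\ge10^{-6}\,t\,\kd_W\ge10^{-6}\,\kd_W^{29/28}$. Since $t>10^6$, we also have $D>\kd_W$.
\end{proof}

The vector $z$ is a sum of Graver basis elements that conform to it. Hence the Graver basis of $W$ also contains a counterexample to Conjecture~\ref{conj:ENV}.

\section{Decompositions with signed coefficients}\label{sec:signed}

We prove Theorem~\ref{thm:signed} by projecting out a circuit and using induction. A bound on denominators does not survive this induction, since lifting a vector back from the projection may cost a factor $\kd_W$. Grid points, however, can be lifted to grid points. We therefore prove the following stronger statement.

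\begin{prop}\label{prop:walk}
Let $W\subseteq\R^n$ be a rational space of dimension $d\ge1$ that contains a vector with all entries positive. Then $W$ has a basis $g^1,\ldots,g^d$ of nonnegative primitive elementary vectors with the following properties.
\begin{enumerate}[(i)]
\item\label{i:flag} For $k\in[d]$ and $S_k=\supp(g^1)\cup\dots\cup\supp(g^k)$, we have $W[S_k]=\spn(g^1,\ldots,g^k)$.
\item\label{i:walk} For every $x\in W\cap\Z^n$, there is a sequence $0=x^0,x^1,\ldots,x^s=x$ of grid points of $W$ in which each difference $x^j-x^{j-1}$ is a real multiple of one of $g^1,\ldots,g^d$.
\end{enumerate}
\end{prop}
\begin{proof}
Applying Lemma~\ref{lem:real} to a positive vector, we find a nonnegative primitive elementary vector $g^1$. If $d=1$, we are done, using the sequence $0,x$ in \ref{i:walk}.

Let $d\ge2$ and $S=\supp(g^1)$, and let $\pi$ be the projection that deletes the coordinates in $S$. The kernel of $\pi$ on $W$ is $W[S]=\R g^1$. Hence $\bar W=\pi(W)$ is a rational space of dimension $d-1$, and it contains a positive vector. A \emph{lift} of $\bar w\in\bar W$ is a vector $w\in W$ with $\pi(w)=\bar w$. For each $i\in S$, exactly one lift of $\bar w$ has $w_i=0$. Let $\bar g^2,\ldots,\bar g^d$ be the basis of $\bar W$ given by induction.

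For $k\ge2$, take any lift $w$ of $\bar g^k$, and replace it by $w-\theta g^1$, where $\theta=\min_{i\in S}w_i/g^1_i$. The new lift $w$ is nonnegative and vanishes at some index $s_k\in S$. We claim that it is elementary. Let $w'\in W[\supp(w)]$. Since $\bar g^k$ is elementary, $\pi(w')=c\,\bar g^k$ for some $c\in\R$. Then $w'-cw$ is a lift of $0$ that vanishes at $s_k$, and so $w'=cw$. We let $g^k$ be the primitive positive multiple of $w$.

The vectors $g^1,\ldots,g^d$ form a basis of $W$. If $w\in W[S_k]$, then $\pi(w)\in\spn(\bar g^2,\ldots,\bar g^k)$ by induction, and hence $w\in\spn(g^1,\ldots,g^k)$. This proves \ref{i:flag}.

For \ref{i:walk}, we first observe:
\begin{equation}\label{eq:lift}
\text{a lift $w$ of a grid point of $\bar W$ is a grid point of $W$ if $w_i=0$ for some $i\in S$.}
\end{equation}
Indeed, let $w'\in W[\fr(w)]$. Then $\pi(w')\in\bar W[\fr(\pi(w))]=\{0\}$ and $w'_i=0$, so $w'=0$.

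Now let $x\in W\cap\Z^n$, and let $0=\bar x^0,\ldots,\bar x^s=\pi(x)$ be the sequence given by induction. For $j\in[s]$, choose $k$ such that $\bar x^j-\bar x^{j-1}$ is a multiple of $\bar g^k$. Let $a^j$ and $b^j$ be the lifts of $\bar x^{j-1}$ and $\bar x^j$ that vanish at $s_k$. Both are grid points by \eqref{eq:lift}. Their difference vanishes at $s_k$ and projects to a multiple of $\bar g^k$, so it is a multiple of $g^k$. Consider the sequence of grid points
\[
0,\ a^1,\ b^1,\ a^2,\ b^2,\ \ldots,\ a^s,\ b^s,\ x .
\]
In each of the remaining consecutive pairs $(0,a^1)$, $(b^j,a^{j+1})$, and $(b^s,x)$, the two vectors have the same projection. Hence they differ by a multiple of $g^1$.
\end{proof}

\begin{cor}\label{cor:lattice}
For the basis in Proposition~\ref{prop:walk}, the lattice
\[
\Gamma=\frac1{\kd_W}\bigl(\Z g^1+\dots+\Z g^d\bigr)
\]
contains $W\cap\Z^n$.
\end{cor}
\begin{proof}
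By Lemma~\ref{lem:grid}, each difference $x^j-x^{j-1}=\lambda g^k$ in part~\ref{i:walk} is $1/\kd_W$-integral. Since $g^k$ is primitive, $\kd_W\lambda$ is an integer. So all the differences lie in $\Gamma$, and so does their sum $x$.
\end{proof}

Together with the reduction to positive vectors, this proves Theorem~\ref{thm:signed}.

The factor $\kd_W$ is best possible for each value $k\ge2$. The space $\{y\in\R^3:y_1+y_2=ky_3\}$ has $\kd_W=k$, and its nonnegative primitive elementary vectors are $(k,0,1)$ and $(0,k,1)$. In this basis, $(1,k-1,1)$ has the coefficients $1/k$ and $1-1/k$.

\section{A polynomial bound on the fractionality}\label{sec:poly}

Lattice points that lie deep enough inside a cone are nonnegative integer combinations of its generators, provided that they lie in the lattice these generate. This principle goes back to Gomory \cite{Gomory}; see Aliev and Henk \cite{AH} for a quantitative form. The general bounds on the required depth involve determinants of the generators, which may be exponential in $d$. To get a polynomial bound, we descend along the chain $W[S_d]\supset\dots\supset W[S_1]$, and round again at every level so that the error does not accumulate.

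Let $W$ and $g^1,\ldots,g^d$ be as in Proposition~\ref{prop:walk}, and let $\Gamma$ be as in Corollary~\ref{cor:lattice}. We abbreviate $\kb=\kb_W$ and $W_k=W[S_k]$, with $S_0=\emptyset$. Since $g^k\notin W_{k-1}$, we can fix an index $i_k\in\supp(g^k)\setminus S_{k-1}$. Let $a_k\ge1$ be the entry of $g^k$ at $i_k$. Every $r\in W_k$ can be written uniquely as
\begin{equation}\label{eq:peel}
r=\lambda g^k+w,\qquad w\in W_{k-1},\qquad\text{and then}\quad\lambda=r_{i_k}/a_k .
\end{equation}
If $r\in\Gamma$, then $\kd_W\lambda\in\Z$ and $w\in\Gamma$.

The vector $w$ in \eqref{eq:peel} may have negative entries even if $r\ge0$. The next lemma provides a small reserve that compensates for them.

\begin{lemma}\label{lem:reserve}
For each $k\in[d]$, there is an integer vector $\rho^k\in W_{k-1}$ such that
\[
\frac{k\kb}{a_k}\,g^k_i\ \le\ \rho^k_i\ \le\ 2(k+1)\kb^2\qquad\text{for all }i\in S_{k-1}.
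\]
\end{lemma}
\begin{proof}
For $k=1$, take $\rho^1=0$. Let $k\ge2$. The vector $\kb(g^1+\dots+g^{k-1})-g^k\in W_k$ is nonnegative on $S_{k-1}$ and negative at $i_k$. By Lemma~\ref{lem:real}, there is a primitive elementary vector $q\in W_k$ with the same two properties. Let
\[
a=a_k,\qquad b=-q_{i_k},\qquad c=\left\lceil\frac{k\kb}{ab}\right\rceil,\qquad\rho^k=c\,(b\,g^k+a\,q).
\]
The integer vector $\rho^k\in W_k$ vanishes at $i_k$, so it lies in $W_{k-1}$ by \eqref{eq:peel}. For $i\in S_{k-1}$, we have $q_i\ge0$, and thus $\rho^k_i\ge cb\,g^k_i\ge(k\kb/a)\,g^k_i$. Using $1\le a,b\le\kb$, we also get
\[
\rho^k_i\le c(a+b)\kb\le\left(k\kb\,\frac{a+b}{ab}+a+b\right)\kb\le2(k+1)\kb^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
Let $0\le k\le d$, and let $y\in\Gamma\cap W_k$ be nonnegative. Then $y+\rho^1+\dots+\rho^k$ is a sum of at most $k(k+3)/2$ nonnegative $1/\kd_W$-integral elementary vectors.
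\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$, we have $y=0$ and the sum is empty. Let $k\ge1$. By Lemma~\ref{lem:real}, we can write $y=\sum_j\mu_jh^j$ with at most $k$ terms, where $\mu_j>0$ and the $h^j\in W_k$ are nonnegative primitive elementary vectors. Let
\[
r=y-\sum_j\lfloor\mu_j\rfloor h^j .
\]
Then $0\le r\le k\kb\one$. By Corollary~\ref{cor:lattice}, the integer vectors $h^j$ belong to $\Gamma$, and so $r\in\Gamma\cap W_k$. Write $r=\lambda g^k+w$ as in \eqref{eq:peel}. Then $0\le\lambda\le k\kb/a_k$ and $\kd_W\lambda\in\Z$. The vector
\[
y'=w+\rho^k=r+(\rho^k-\lambda g^k)
\]
lies in $\Gamma\cap W_{k-1}$, since both $w$ and $\rho^k$ do. It is zero outside $S_{k-1}$, and it is nonnegative on $S_{k-1}$ by Lemma~\ref{lem:reserve}. We have
\[
y+\rho^1+\dots+\rho^k=\sum_j\lfloor\mu_j\rfloor h^j+\lambda g^k+\bigl(y'+\rho^1+\dots+\rho^{k-1}\bigr).
\]
The induction hypothesis applies to the last bracket. Before it, there are at most $k+1$ nonzero terms, each a nonnegative $1/\kd_W$-integral elementary vector.
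\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We may assume that $z$ is positive and $d=\dim(W)$. Since $\rho^1=0$, every entry of $\rho^1+\dots+\rho^d$ is at most
\[
\sum_{k=2}^d2(k+1)\kb^2=(d^2+3d-4)\kb^2\le2d^2\kb^2 .
\]
Under the assumption of part~\ref{i:deep}, $y=z-\rho^1-\dots-\rho^d$ is therefore a nonnegative integer vector of $W$. It lies in $\Gamma$ by Corollary~\ref{cor:lattice}, and Lemma~\ref{lem:descent} with $k=d$ gives the decomposition of $z$. For part~\ref{i:all}, apply part~\ref{i:deep} to $Nz$ and divide by $N$.
\end{proof}

For polytopes, the theorem says that every integer point is the exact unweighted average of polynomially many vertices.

\begin{cor}
Let $P=\{x\in\R^n:Ax=b,\ x\ge0\}$ be a polytope with rational $A$ and $b$, and let $W=\ker(A\,|\,{-b})$. Every integer point of $P$ is the arithmetic mean of $D=2(\dim(P)+1)^2\,\kb_W^2\,\kd_W$ vertices of $P$, with repetitions allowed.
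\end{cor}
\begin{proof}
Since $P$ is bounded, the nonnegative vectors of $W$ form the cone over $P\times\{1\}$. The elementary ones are the vectors $\lambda(v,1)$ with $\lambda>0$ and $v$ a vertex. For $z\in P\cap\Z^n$, we have $d((z,1))\le\dim(P)+1$. Theorem~\ref{thm:poly}\ref{i:all} gives $(z,1)=\sum_v\lambda_v(v,1)$, where the numbers $D\lambda_v$ are nonnegative integers with sum $D$.
\end{proof}

\section{Decompositions with few terms}\label{sec:short}

The greedy procedure splits off one dimension at a time. We show that for the same factor $\kd_W$, the dimension can be split in any prescribed proportion. The argument is related to the weight balancing theorems of Barba et al.\ \cite{Barba} and Dobbins \cite{Dobbins}, which write a point of a polytope as the barycenter of points in low-dimensional faces. Here we work in a cone and keep track of integrality.

\begin{lemma}\label{lem:split}
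Let $z\in W\cap\Z^n$, and let $k$ be an integer with $0\le k<d(z)$. There is a $1/\kd_W$-integral vector $x\in W$ such that $x$ and $z-x$ conform to $z$, and
\[
d(x)\le k,\qquad d(z-x)\le d(z)-k .
\]
\end{lemma}
\begin{proof}
We may assume that $z$ is positive and $d(z)=\dim(W)$. Consider the polytope
\[
Q=\{x\in W:\ 0\le x\le z\}.
\]
For $x\in Q$, let $I(x)=\{i:0<x_i<z_i\}$. The smallest face of $Q$ that contains $x$ has dimension $\dim W[I(x)]$. In particular, $0$ and $z$ are vertices. Since $\fr(x)\subseteq I(x)$, every vertex of $Q$ is a grid point, and so it is $1/\kd_W$-integral by Lemma~\ref{lem:grid}.

Follow a path from $0$ to $z$ along the edges of $Q$. As $d(0)\le k<d(z)$, the path contains consecutive vertices $x$ and $x'$ with $d(x)\le k<d(x')$. Let $m=(x+x')/2$. If $x'_i>0$ and $x_i<z_i$, then $i\in I(m)$. Hence
\[
W[\supp(x')]\cap W[\supp(z-x)]\subseteq W[I(m)].
\]
The space on the right has dimension $1$, because $m$ is the midpoint of an edge. Therefore $d(x')+d(z-x)\le\dim(W)+1$. Together with $d(x')\ge k+1$, this gives $d(z-x)\le d(z)-k$.
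\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
We use induction on $d=d(z)$. If $d=1$, then $z$ is itself elementary. Let $d\ge2$, and take $x$ from Lemma~\ref{lem:split} with $k=\lfloor d/2\rfloor$. Then $d(x)+d(z-x)\le d$, and both summands are at most $\lceil d/2\rceil<d$. In particular, $x\notin\{0,z\}$. Apply the induction hypothesis to the integer vectors $\kd_Wx$ and $\kd_W(z-x)$, and divide all terms by $\kd_W$. We obtain at most $d$ terms, and they all conform to $z$. The bound on the denominator follows from $1+\lceil\log_2\lceil d/2\rceil\rceil=\lceil\log_2d\rceil$.
\end{proof}

For $\kd_W=2$, the common denominator in Theorem~\ref{thm:short} is less than $2d$. For vectors with very large entries, we can have the denominator $\kd_W$ together with a linear number of terms.

\begin{prop}\label{prop:2d}
For every rational space $W$, there is a number $M$ with the following property. Every $z\in W\cap\Z^n$ with $|z_i|\ge M$ for all $i\in\supp(z)$ has a conformal circuit decomposition into at most $2d(z)$ terms, all of which are $1/\kd_W$-integral.
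\end{prop}
\begin{proof}
There are finitely many sign patterns, so it suffices to treat positive vectors $z$. Let $g^1,\ldots,g^d$ be the basis from Proposition~\ref{prop:walk}. There are finitely many $r\in W\cap\Z^n$ with $0\le r\le d\kb_W\one$. Let $X$ be a positive integer that bounds the absolute values of their coefficients in this basis, and let $M=Xd\kb_W$.

If $z\ge M\one$, then $y=z-X(g^1+\dots+g^d)$ is a nonnegative integer vector. Rounding down as in the proof of Lemma~\ref{lem:descent}, we write $y$ as a sum of at most $d$ nonnegative integer elementary vectors and one such vector $r$. By the choice of $X$ and Corollary~\ref{cor:lattice}, $r+X(g^1+\dots+g^d)$ is a combination of $g^1,\ldots,g^d$ with nonnegative $1/\kd_W$-integral coefficients.
\end{proof}

Thus, if $\dim(W)\le n/2$, then the conclusion of Conjecture~\ref{conj:ENV} holds for all integer vectors whose nonzero entries are large enough.

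\section{A revised decomposition conjecture}\label{sec:open}

Theorems~\ref{thm:counter} and \ref{thm:poly} show that, up to a factor polynomial in the dimension, the worst-case fractionality lies between $\kd_W^{29/28}$ and $\kd_W^3$. We have not determined the exact exponent. We also do not know whether a polynomial bound can be achieved with at most $n$ terms. The main remaining question is whether the dimension is needed at all.

\begin{conj}\label{conj:new}
There is an absolute constant $c$ such that $\varphi_W(z)\le\kd_W^{\,c}$ for every rational space $W\subseteq\R^n$ and every $z\in W\cap\Z^n$.
\end{conj}

This holds for spaces of bounded dimension by Theorem~\ref{thm:short}. By Theorem~\ref{thm:poly}, it holds more generally when $\kd_W\ge2$ and the dimension is at most a fixed power of $\kd_W$. What remains is the case of small imbalance and large dimension.

Our counterexample relies on having many different prime factors in $\kd_W$. It therefore leaves open whether Conjecture~\ref{conj:ENV} holds when $\kd_W$ is a power of $2$, and in particular when $\kd_W=2$.

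\end{document}
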